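# The Price of Non-Preemption in Power Aware File Downloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much throughput a multi-user file downloading system can lose when downloads may not be interrupted. The system has $M$ threads, geometric idle times, and an average power constraint. For memoryless files, the worst-case ratio of non-preemptive to preemptive optimal throughput equals $\gamma_M$, the tight constant of the $M$-unit ex-ante prophet inequality. For packetized files with arbitrary length distributions of finite mean, it equals one minus the Erlang loss probability for $M$ servers at load $M$. The second constant is strictly smaller for every $M\ge2$. Neither constant improves if each file may be interrupted a fixed number of times.

## I. Introduction

Consider an access point that uses $M$ threads to deliver files to $N$ users over slotted time. A user holds one request at a time, and issues the next one after an idle period that starts when its file is complete. The objective is weighted throughput under an average power budget. Wei and Neely [1], [2] introduced this model and proposed an index policy for it. Their policy reassigns the threads on every slot, so a file can be interrupted any number of times. In practice, an interruption may require a connection to be closed and reopened.

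This paper asks what is lost when a thread must stay with a file until it is finished. The answer involves two constants.

For the first, items $1,\dots,N$ are shown in order. Item $n$ has weight $w_n\ge0$ and is present independently with probability $x_n$. A player who knows these numbers accepts at most $M$ present items, deciding on each when it is shown. Let $J(x,w)$ be the best expected accepted weight, and define:
$$\gamma_M=\inf\Big\{\frac{J(x,w)}{\sum_n w_nx_n}\;:\;N\ge1,\ \sum_nx_n\le M,\ \sum_nw_nx_n>0\Big\}.\tag{1}$$
The second constant comes from the Erlang loss formula:
$$e(k,s)=\frac{\sum_{i=0}^{k-1}s^i/i!}{\sum_{i=0}^{k}s^i/i!},\qquad e_M=e(M,M).\tag{2}$$
The results are as follows:

- For memoryless files, a non-preemptive algorithm meets the power constraint and comes arbitrarily close to a fraction $\gamma_M$ of the preemptive optimum.
- For packetized files with general lengths, a non-preemptive algorithm that knows only the mean lengths meets the power constraint and attains a fraction $e_M$.
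- Both fractions are tight, even for a scheduler that sees the future and may interrupt each file a fixed number of times. The second is tight already for identical users.
- One has $\gamma_M>e_M$ for all $M\ge2$. Thus the memoryless assumption, which has little effect in the simulations of [1], changes the worst case when preemption is limited.

Prior work on non-preemptive restless bandits gives a factor $1/2$ for machine replenishment [3]. That model has richer state dynamics but no power constraint. Bounded preemption of jobs with deadlines is studied in [4]. The selection problem in (1) is bounded in [5] and solved by Jiang, Ma and Zhang [6]. There, an accepted item keeps its unit forever.

When units are reused and rejected requests are lost, the guarantee $e_M$ is known for Poisson requests [7], [8]. Section IV adapts the stationary contention resolution scheme of Aminian, Niazadeh and Nuti [8], together with classical finite-source insensitivity [9], to the slotted model. The main new results are the larger guarantee $\gamma_M$, which exploits the fact that requests wait, and the two matching upper bounds.

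The memoryless algorithm borrows virtual queues from [10], simulated arms from [11], and nested booking limits from revenue management [12]. The idea that increasing order is the worst order for a rule with several thresholds appears in [13].

## II. System Model

### A. Files and policies

Let $F_n(t)=1$ if user $n$ has an unfinished file on slot $t$, and let $F_n(t)=0$ if it is idle. Every user starts with a fresh file. An idle user becomes active on the next slot with probability $\lambda_n>0$.

On each slot, user $n$ is given an action $\alpha_n(t)$ from a finite set $\mathcal A_n$, at power cost $p_n(\alpha_n(t))\ge0$. Action $0$ sends nothing, costs nothing, and is forced for idle users. At most $M$ users are *served*, meaning that they receive a nonzero action. The randomness of different users is independent. Files of user $n$ have mean size $\overline B_n$, and two cases are treated:

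- *Memoryless files.* Action $\alpha$ completes the file with probability $\phi_n(\alpha)$, independently of the past.
- *General files.* Lengths are i.i.d. positive integer numbers of packets with finite mean. Action $\alpha\neq0$ sends one packet, which is received with probability $q_n(\alpha)$. Define $\phi_n(\alpha)=q_n(\alpha)/\overline B_n$.

Given weights $c_n>0$, define $r_n(\alpha)=c_n\overline B_n\phi_n(\alpha)$, with $r_n(0)=0$. A policy *achieves* $\mu$ if, with probability 1:
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_n r_n(\alpha_n(t))\ge\mu,\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_n p_n(\alpha_n(t))\le\beta .$$
Policies are causal and do not see the lengths of unfinished files.

A file is *interrupted* when it is served on one slot, does not finish, and is not served on the next. Let $\mu^*$ be the supremum of achievable throughputs. Let $\mu_b$ be the same supremum over policies that interrupt each file at most $b$ times. The non-preemptive case is $b=0$.

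### B. A linear program

Let $\mu^{LP}$ be the value of the following Whittle-type relaxation, with variables $y_{n\alpha}\ge0$ for $\alpha\ne0$:
$$\begin{aligned}\text{Maximize: }&\textstyle\sum_{n,\alpha}r_n(\alpha)y_{n\alpha}\\ \text{Subject to: }&\textstyle\sum_{n,\alpha}p_n(\alpha)y_{n\alpha}\le\beta,\qquad \sum_{n,\alpha}y_{n\alpha}\le M,\\ &\textstyle\sum_\alpha\big(1+\phi_n(\alpha)/\lambda_n\big)y_{n\alpha}\le1\quad\forall n.\end{aligned}\tag{3}$$

**Lemma 1.** In both cases, $\mu^*\le\mu^{LP}$.

*Proof.* Take a subsequence of horizons on which the action frequencies converge to some $y$. By the strong law for martingales, and the renewal strong law in the general case, user $n$ completes files at rate $\sum_\alpha\phi_n(\alpha)y_{n\alpha}$. Its requests occur at the same rate, which is also $\lambda_n$ times its fraction of idle slots. Idle slots and served slots are disjoint, which gives the last constraint. The other constraints are immediate. ∎

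Fix an optimal $y$ with $y_{n\alpha}=0$ whenever $\phi_n(\alpha)=0$. Define $x_n=\sum_\alpha y_{n\alpha}$, and discard users with $x_n=0$. Whenever the algorithms below serve user $n$, they draw action $\alpha$ independently with probability $y_{n\alpha}/x_n$. Write $\bar r_n,\bar p_n,\bar\phi_n,\bar q_n$ for the resulting means. Then $0<x_n<1$ and:
$$\sum_n\bar r_nx_n=\mu^{LP},\quad \sum_n\bar p_nx_n\le\beta,\quad\sum_nx_n\le M,\quad \frac{\bar\phi_nx_n}{1-x_n}\le\lambda_n.\tag{4}$$
Actual rewards and powers differ from $\bar r_n$ and $\bar p_n$ by bounded martingale differences. Time averages can therefore be computed from the means.

### C. Request bits

Suppose user $n$ is not served on slot $t$, and let $\sigma\le\lambda_n$. A *request bit of rate $\sigma$* is generated as follows:

- If $F_n(t)=1$, the bit is 1 with probability $\sigma$.
- If $F_n(t)=0$ and $F_n(t+1)=1$, it is 1 with probability $\sigma/\lambda_n$.
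- Otherwise it is 0.

Given the history up to slot $t$, the bit is 1 with probability $\sigma$ in either file state. When it is 1, the user has a file on slot $t+1$.

## III. Memoryless Files

### A. The selection problem

Let $J_n(k)$ be the optimal value in (1) from items $n,\dots,N$ when $k$ more items may be accepted. Define $D_n(k)=J_n(k)-J_n(k-1)$ for $k\geq 1$, and $D_n(0)=\infty$. Then $J_{N+1}=0$, $J(x,w)=J_1(M)$, and:
$$J_n(k)=J_{n+1}(k)+x_n\big(w_n-D_{n+1}(k)\big)^+.\tag{5}$$
The marginal values have the standard interlacing property:
$$D_{n+1}(k)\le D_n(k)\le D_{n+1}(k-1),\qquad k\ge1.\tag{6}$$
To see this, suppose $D_{n+1}$ is nonincreasing. By (5), $D_n(k)$ is a convex combination of $D_{n+1}(k)$ and the median of $\{D_{n+1}(k),w_n,D_{n+1}(k-1)\}$. This gives (6), which in turn shows that $D_n$ is nonincreasing.

### B. Key feature of nested limits

Suppose $w_1\le\dots\le w_N$. Define:
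$$m_n=\big|\{k\in\{1,\dots,M\}:D_{n+1}(k)\le w_n\}\big|.\tag{7}$$
By (6), $m_1\le\dots\le m_N\le M$. Call a set $R$ *admissible* if $|R\cap\{1,\dots,n\}|\le m_n$ for all $n$.

**Lemma 2.** Let $A$ contain each $n$ independently with probability $x_n$. Let $R$ be any maximal admissible subset of $A$, chosen using any information whatsoever. Then $\mathbb E\big[\sum_{n\in R}w_n\big]\ge J(x,w)$.

*Proof.* Since $D_{n+1}$ is nonincreasing, it is optimal in (5) to accept a present item $n$ exactly when fewer than $m_n$ items have been accepted. Let $S\subseteq A$ be the set so obtained. Since the limits are nondecreasing, this rule accepts $n$ exactly when doing so keeps the accepted set admissible. Hence $S\cap\{1,\dots,n\}$ is a maximal admissible subset of $A\cap\{1,\dots,n\}$ for every $n$.

Capacity constraints on nested sets define a matroid, so all maximal admissible subsets of a given set have the same size. Thus $|R|=|S|$, and $|R\cap\{1,\dots,n\}|\le|S\cap\{1,\dots,n\}|$ for all $n$. It follows that $R$ has at least as many elements as $S$ in every set $\{n,\dots,N\}$. The weights are nondecreasing, so $R$ weighs at least as much as $S$ on every outcome. ∎

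The lemma allows *any* maximal set. When $A$ changes over time, a maximal set can be maintained without removing an element that is still in $A$. This is why preemption is not needed.

### C. The nested limit algorithm

The algorithm has a parameter $V>0$, a positive integer parameter $L$, and a virtual queue with $Q[0]=0$. It runs in frames $f=0,1,\dots$, each of which begins with every user holding a fresh file. In frame $f$:

1. Set $w_n=\bar r_n-Q[f]\bar p_n/V$. Exclude users with $w_n\le0$ for this frame. Sort the others by weight and compute (7).
2. Give each remaining user an independent *shadow bit* $X_n$ with mean $x_n$. Write $A(t)=\{n:X_n(t)=1\}$.
3. On each of the first $L$ slots, extend the set of downloads in progress to a maximal admissible subset $R(t)$ of $A(t)$, and serve $R(t)$. Then update the bits:
   - If $n\in R(t)$, set $X_n(t+1)=F_n(t+1)$.
   - If $n\in A(t)\setminus R(t)$, switch $X_n$ to 0 with probability $\bar\phi_n$.
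   - If $n\notin A(t)$, let $X_n(t+1)$ be a request bit of rate $\bar\phi_nx_n/(1-x_n)$.
4. After $L$ slots, start no new files. Finish those in progress, and wait until all users are active.
5. Let $P[f]$ be the sum of $\bar p_n$ over all transmissions of the frame, and set:
$$Q[f+1]=\max\{Q[f]+P[f]-\beta L,\,0\}.\tag{8}$$

The request rates are valid by (4). The updates ensure that $X_n(t)=1$ implies $F_n(t)=1$. The unfinished members of $R(t)$ form an admissible subset of $A(t+1)$. Thus step 3 is well defined, and no file is interrupted.

### D. Performance theorem

**Theorem 1.** For memoryless files, the nested limit algorithm achieves
$$\frac{\gamma_ML\mu^{LP}-C_0/V}{L+C_1},$$
where $C_1=\sum_n(1/\bar\phi_n+1/\lambda_n)$ and $C_0$ does not depend on $V$. Hence $\mu_0\ge\gamma_M\mu^{LP}$.

*Proof.* Let $\mathcal H[f]$ be the history before frame $f$. Given this history, the length of step 4 is stochastically at most a sum of independent geometric variables with total mean $C_1$. So the frame length and $P[f]$ have conditional moments of every order that are bounded uniformly in $f$ and $V$. Choose $C_0\ge\frac12\mathbb E[(P[f]-\beta L)^2\mid\mathcal H[f]]$ for all histories.

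First consider power. If $Q[f]\ge V\bar r_n/\bar p_n$ for every $n$ with $\bar p_n>0$, then $P[f]=0$. Hence $Q[f]$ is at most a constant plus $\max_{i<f}P[i]$, which is $o(f)$ with probability 1 by the Borel–Cantelli lemma. Summing (8) gives $\sum_{f<K}P[f]\le\beta LK+o(K)$. Every frame has at least $L$ slots, so the power constraint holds.

Next consider throughput. Given the past, the shadow bits move independently. Bit $n$ falls with probability $\bar\phi_n$ whether or not user $n$ is served, and it rises with probability $\bar\phi_nx_n/(1-x_n)$. The bits are therefore independent stationary Markov chains. On each of the first $L$ slots, $A(t)$ has the law required by Lemma 2.

Let $U[f]$ be the sum of $\bar r_n$ over the transmissions of frame $f$, and define $W[f]=U[f]-Q[f]P[f]/V$. Only users with positive weight are served, so $0\le W[f]\le U[f]$ and step 4 can only increase $W[f]$. Lemma 2, (1) and (4) give:
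$$\mathbb E\big[W[f]\mid\mathcal H[f]\big]\ge\gamma_ML\sum_nw_n^+x_n\ge\gamma_ML\mu^{LP}-\beta LQ[f]/V.\tag{9}$$
Squaring (8) and summing gives:
$$0\le\sum_{f<K}\Big[Q[f](P[f]-\beta L)+\tfrac12(P[f]-\beta L)^2\Big].$$
Thus:
$$\sum_{f<K}U[f]\ge\sum_{f<K}\Big[W[f]+\frac{\beta LQ[f]}V-\frac{(P[f]-\beta L)^2}{2V}\Big].$$
By (9), each term on the right has conditional mean at least $\gamma_ML\mu^{LP}-C_0/V$. Its conditional variance is bounded. The strong law for martingales, applied to these terms and to the frame lengths, yields the stated throughput. Taking $V\to\infty$ and then $L\to\infty$ gives the last claim. ∎

## IV. General Files

The previous algorithm can start a file partway through the on-period of its shadow bit, and this relies on memorylessness. The next algorithm starts a file only when a request bit occurs. Its weights come from the following lemma, which is in substance the uniform matroid result of [8]. A proof is included for completeness.

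**Lemma 3.** There are numbers $0<a_n<x_n/(1-x_n)$ such that the distribution $\pi(S)\propto\prod_{n\in S}a_n$ on sets of size at most $M$ satisfies $\Pr[n\in S]=e_Mx_n$ for all $n$.

*Proof.* The vector $e_Mx$ is interior to the convex hull of the indicator vectors of these sets. Hence $\log\sum_S\exp(\sum_{n\in S}\theta_n)-e_M\sum_n\theta_nx_n$ has a minimizer, and $a_n=\exp(\theta_n)$ gives the required marginals.

Let $\pi_k=\Pr[|S|=k]$. Let $\nu$ be the Poisson$(M)$ law conditioned to be at most $M$. It has mean $Me_M$, and $\nu_M=1-e_M$. By Newton's inequalities, $\pi_k/\nu_k$ is log-concave, so $\{k:\pi_k>\nu_k\}$ is an interval. If this interval contained $M$, then $|S|$ would have mean greater than $Me_M$. But its mean is $e_M\sum_nx_n\le Me_M$. Thus $\pi_M\le1-e_M$.

It follows that $\Pr[|S\setminus\{n\}|<M]>e_M$, since this probability is 1 if $\pi_M=0$ and exceeds $1-\pi_M$ otherwise. Finally:
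$$e_Mx_n=\frac{a_n}{1+a_n}\Pr\big[|S\setminus\{n\}|<M\big],$$
so $a_n/(1+a_n)<x_n$. ∎

Define $\sigma_n=a_n\bar\phi_n$, which is less than $\lambda_n$ by (4). The *scanning algorithm* serves a set $S$, initially empty. At the end of each slot it visits $n=1,\dots,N$ in turn and takes one of two steps:

- If $n\in S$, remove it if its file has just finished.
- If $n\notin S$, generate a request bit of rate $\sigma_n$. Add $n$ if the bit is 1 and currently $|S|<M$.

**Theorem 2.** For general files, the scanning algorithm is non-preemptive and achieves $e_M\mu^{LP}$.

*Proof.* Let the state of user $n$ be 0 if $n\notin S$, and its number of remaining packets otherwise. Let $Z_n$ denote a file length. Without the test $|S|<M$, a visit moves state 0 to $z$ with probability $\sigma_n\Pr[Z_n=z]$, and moves $z\ge1$ to $z-1$ with probability $\bar q_n$. This kernel has invariant weights:
$$\psi_n(0)=1,\qquad\psi_n(z)=\sigma_n\Pr[Z_n\ge z]/\bar q_n\quad(z\ge1).$$
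Note that $\sum_{z\ge1}\psi_n(z)=a_n$.

Restrict $\prod_n\psi_n$ to $|S|\le M$ and normalize it. Condition on all users except $n$. If fewer than $M$ of them are in $S$, the conditional law of user $n$ is proportional to $\psi_n$, and the visit preserves it. If $M$ of them are in $S$, user $n$ is in state 0 and stays there. So every visit preserves the joint law, and hence so does a full scan.

Since $\sigma_n<1$ and $\bar q_n>0$, the empty state is reachable from every state. It is therefore positive recurrent, and the ergodic theorem applies. The stationary law of $S$ is $\pi$, so user $n$ is served a fraction $e_Mx_n$ of the time. The result follows from (4). ∎

## V. Matching Upper Bounds

This section uses *reliable* systems, in which $\mathcal A_n=\{0,1\}$, $q_n(1)=p_n(1)=1$, and $\beta=M$. The power constraint is then vacuous, and serving user $n$ earns $c_n$. All file lengths and idle durations are drawn in advance. A *$b$-schedule* is any feasible sequence of decisions that interrupts each file at most $b$ times. It may depend on all of these draws.

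### A. Preemptive service of light users

**Lemma 4.** In a reliable system, let $x_n=\lambda_n\overline B_n/(1+\lambda_n\overline B_n)$. Suppose $\sum_nx_n\le M$ and $\max_nx_n\le\xi$. Then for every integer $H\ge1$:
$$\mu^*\ge\frac{e_{HM}}{1+2H\xi}\sum_nc_nx_n.$$

*Proof.* Group slots into blocks of $H$, and send each user at most one packet per block. Up to $HM$ users can be served in a block.

Declare a user idle from the block after it completes a file. While it is declared idle, declare it active for the next block with probability $\lambda_n'=1-(1-\lambda_n)^H$. To do this, use the real arrival if the user is idle at the start of the block, and a coin otherwise. This realizes a reliable system with $HM$ threads and idle parameters $\lambda'_n$, whose slots are the blocks.

Since $1/\lambda_n'\le1+1/(H\lambda_n)$ and $\overline B_n\ge1$, one has:
$$1+\frac1{\overline B_n\lambda_n'}\le2+\frac1{Hx_n}.$$
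So $y_n=Hx_n/(1+2H\xi)$ is feasible for (3) in the block system. Apply Theorem 2 and divide by $H$. ∎

Since $e_m\to1$ as $m\to\infty$, the factor in Lemma 4 can be made to tend to 1 as $\xi\to0$, uniformly in all other parameters.

### B. A sample path lemma

**Lemma 5.** Let $\chi_0\chi_1\cdots$ be a concatenation of i.i.d. nonempty binary words of finite mean length. Let $\rho$ be the mean number of ones in a word divided by its mean length. For every $\epsilon>0$ there is a constant $\ell$, depending only on $\epsilon$ and the law of a word, with the following property. With probability 1, for all large $T$, every $I\subseteq\{0,\dots,T-1\}$ that is a union of $m$ intervals satisfies:
$$\Big|\sum_{i\in I}(\chi_i-\rho)\Big|\le\epsilon T+\ell m.$$

*Proof.* Group the words into batches of $h$. Let $\Lambda_i$ be the length of batch $i$, and let $Y_i$ be the sum of $\chi-\rho$ over it. By the law of large numbers, choose $h$ with $\mathbb E|Y_1|\le\epsilon h/3$. Then choose $\ell$ with $\mathbb E[(\Lambda_1-\ell/2)^+]\le\epsilon h/3$.

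A batch contained in $I$ contributes at most $|Y_i|$. At most $2m$ other batches meet $I$, and each contributes at most $\ell/2+(\Lambda_i-\ell/2)^+$. The total is therefore at most:
$$\ell m+\sum_{i\le T/h+1}\big[|Y_i|+(\Lambda_i-\ell/2)^+\big].$$
The strong law completes the proof. ∎

### C. Memoryless files

The construction gives each user its own time scale. Slow users occupy threads before fast users can react, which imposes the arrival order of (1).

**Theorem 3.** For all $M\ge1$, $b\ge0$ and $\epsilon>0$, there is a reliable system with geometric file lengths in which, with probability 1, every $b$-schedule has throughput at most $(\gamma_M+\epsilon)\mu^*$.

*Proof.* Choose $(x,w)$ with positive entries whose ratio in (1) is close to $\gamma_M$.

Replacing item $n$ by two consecutive copies, each with probability $x_n/2$, does not increase $J(x,w)$. Indeed, the later copy adds $\frac{x_n}2(w_n-D_{n+1}(k))^+$ in (5). By (6), the earlier copy adds no more. The value of the preceding items is monotone in the continuation value. After repeated splitting, one may assume that $\max_nx_n$ is as small as desired.

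Give user $n$ the parameters:
$$c_n=w_n,\qquad\lambda_n=\kappa_nx_n,\qquad1/\overline B_n=\kappa_n(1-x_n),$$
where $0<\kappa_n\le1$. By Lemma 4, $\mu^*$ is at least a fraction close to 1 of $\sum_nw_nx_n$, for every choice of the $\kappa_n$.

Encode a file of $Z$ packets followed by $G$ idle slots as the word $1^Z0^G$. For user $n$ these words have density $x_n$. Fix $\eta>0$, and let $\ell_n$ be the constant of Lemma 5 for accuracy $\eta$. It does not depend on $\kappa_i$ for $i\neq n$. Choose $\kappa_N,\kappa_{N-1},\dots,\kappa_1$ in this order so that:
$$2(b+1)\ell_n\sum_{i<n}\kappa_i<\eta\qquad\forall n.$$

Consider any $b$-schedule. Let $k_n(t)=M-\sum_{i<n}\alpha_i(t)$. Before time $T$, user $i$ starts at most $(\kappa_i+o(1))T$ files, because consecutive files are separated by its idle periods. Each file changes $\alpha_i$ at most $2(b+1)$ times. So the set $\mathcal T=\{t<T:k_n(t)=k\}$ is a union of $m$ intervals with $\ell_nm\le\eta T$, for all large $T$.

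On each slot, user $n$ consumes a 1 if it is served, a 0 if it is idle, and no symbol if it waits. The symbols consumed during $\mathcal T$ form at most $m$ intervals, of total size at most $|\mathcal T|$. Lemma 5 gives:
$$\sum_{t\in\mathcal T}\alpha_n(t)\le x_n|\mathcal T|+2\eta T.\tag{10}$$
On every slot one has:
$$w_n\alpha_n(t)+J_{n+1}(k_{n+1}(t))\le J_{n+1}(k_n(t))+\alpha_n(t)\big(w_n-D_{n+1}(k_n(t))\big)^+.$$
Sum over $t$, apply (10) for $k=1,\dots,M$, and use (5):
$$\sum_{t<T}\big[w_n\alpha_n(t)+J_{n+1}(k_{n+1}(t))\big]\le\sum_{t<T}J_n(k_n(t))+2Mw_n\eta T.$$
Summing over $n$ shows that throughput is at most $J(x,w)+2M\eta\sum_nw_n$. Taking $\eta$ small proves the result. ∎

### D. General files

Here all the time scales are placed within one length distribution. A user reaches its long files only by finishing its short ones, so the scheduler cannot choose among the scales.

**Theorem 4.** For all $M\ge1$, $b\ge0$ and $\epsilon>0$, there is a reliable system with identical users and bounded file lengths in which, with probability 1, every $b$-schedule has throughput at most $(e_M+\epsilon)\mu^*$.

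*Proof.* Define $\Delta(k,s)=e(k,s)-e(k-1,s)$. The Erlang loss probability $1-e(k,s)$ is nonincreasing and convex in the number of servers $k\ge0$ [14]. Hence $\Delta\ge0$ and:
$$e(k-i,s)\le e(k,s)-i\Delta(k,s),\qquad k\ge1,\ 0\le i\le k.\tag{11}$$
Differentiating (2) gives $\partial_se(k,s)=-e(k,s)\Delta(k,s)$. By Taylor's theorem, there is a constant $C$, depending only on $M$, such that:
$$\frac{e(k,s)}{1+\delta\Delta(k,s)}\le e(k,s+\delta)+C\delta^2\tag{12}$$
for $1\le k\le M$, $0\le s\le M$ and $0\le\delta\le1$.

*The system.* Fix large integers $N$ and $d$, and then a small $\eta>0$. Let $\delta=M/d$. Every user has $c_n=1$ and $\lambda_n=\lambda=\delta/N$. A file belongs to class $j\in\{1,\dots,d\}$ with probability proportional to $1/z_j$, in which case it has length $z_j$. The lengths $1=z_1<\dots<z_d$ are chosen below, with $\sum_j1/z_j\le1+\eta$.

The mean length is $d/\sum_jz_j^{-1}$. The numbers $x_n$ of Lemma 4 therefore lie between $M/(N(1+\eta)+M)$ and $M/N$. So $\mu^*$ is arbitrarily close to $M$ when $N$ is large and $\eta$ is small.

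*Cells.* Fix a $b$-schedule and a horizon $T$. Let $u_j(t)$ be the number of class $j$ files served on slot $t$, and write $W_j(\mathcal T)=\sum_{t\in\mathcal T}u_j(t)$. A *$j$-cell* is the set of all $t<T$ on which $(u_{j+1}(t),\dots,u_d(t))$ takes a given value. Its *capacity* is $k=M-\sum_{i>j}u_i(t)$. The only $d$-cell is $\{0,\dots,T-1\}$.

For $j<d$, at most $N+MT/z_{j+1}$ files of classes above $j$ are started before $T$. So a $j$-cell is a union of at most
$$1+2(b+1)(N+MT/z_{j+1})\tag{13}$$
intervals. The lengths can be chosen so that, for all large $T$:
$$W_1(\mathcal T)\le\delta|\mathcal T|+\eta T\qquad\text{for every 1-cell }\mathcal T,\tag{14}$$
$$|W_j(\mathcal T)-W_{j-1}(\mathcal T)|\le\eta T\qquad\text{for }j\ge2,\text{ if }\mathcal T\text{ is a }j\text{-cell or the }d\text{-cell}.\tag{15}$$

For (14), keep only the class 1 files of a user and the idle periods that follow them. Encode these as words $1\,0^G$, which have density $\lambda/(1+\lambda)\le\delta/N$. For (15), keep only its files of classes $j$ and $j-1$. Encode these as $1^{z_j}$ and $0^{z_{j-1}}$, which gives density $1/2$.

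In both cases the words are i.i.d., and the user consumes the symbols in order, at most one per slot. Apply Lemma 5 with accuracy $\eta/(4N)$ and sum over users. The constant $\ell$ for index $j$ does not depend on $z_{j+1},\dots,z_d$. By (13), choosing $z_2,z_3,\dots,z_d$ large enough in turn gives (14) and (15).

*The recursion.* We claim that every $j$-cell $\mathcal T$ of capacity $k$ satisfies:
$$W_j(\mathcal T)\le\delta\big[e(k,(j-1)\delta)+C(j-1)\delta^2\big]|\mathcal T|+(M+2)^j\eta T.\tag{16}$$
If $k=0$, the left side is 0. If $j=1$ and $k\ge1$, then $e(k,0)=1$ and the claim follows from (14).

Now let $j\ge2$, $k\ge1$ and $s=(j-2)\delta$. Split $\mathcal T$ into the sets $\mathcal T_i$ on which $u_j(t)=i$, for $0\le i\le k$. Each $\mathcal T_i$ is a $(j-1)$-cell of capacity $k-i$, and $\sum_ii|\mathcal T_i|=W_j(\mathcal T)$. Using (15), the induction hypothesis, and then (11):
$$\begin{aligned}W_j(\mathcal T)&\le\delta\sum_i\big[e(k-i,s)+C(j-2)\delta^2\big]|\mathcal T_i|+(M+2)^j\eta T\\&\le\delta\big[e(k,s)+C(j-2)\delta^2\big]|\mathcal T|-\delta\Delta(k,s)W_j(\mathcal T)+(M+2)^j\eta T.\end{aligned}$$
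Rearranging and applying (12) proves (16).

On the $d$-cell, (15) gives $\sum_jW_j\le dW_d+d^2\eta T$. By (16), throughput is at most:
$$M\big[e(M,M-\delta)+CM\delta\big]+\big(d(M+2)^d+d^2\big)\eta.$$
This is arbitrarily close to $Me_M$ when $d$ is large and $\eta$ is then taken small. ∎

Geometric lengths are memoryless, and $\mu_b\ge\mu_0$. Combining Lemma 1 with Theorems 1–4 gives the main result.

**Theorem 5.** Fix $M\ge1$ and $b\ge0$. Over all systems with $M$ threads, any number of users, and $\mu^*>0$:
$$\inf_{\text{memoryless files}}\frac{\mu_b}{\mu^*}=\gamma_M,\qquad\qquad\inf_{\text{general files}}\frac{\mu_b}{\mu^*}=e_M.$$

## VI. Comparison of the Two Constants

Work in [6] shows that the infimum (1) is approached with $x_n=M/N$ as $N\to\infty$. The values of $\gamma_M$ below are taken from there.

| $M$ | 1 | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|---|
| $\gamma_M$ (memoryless) | 0.5 | 0.6148 | 0.6741 | 0.7120 | 0.7593 | 0.7887 |
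| $e_M$ (general) | 0.5 | 0.6000 | 0.6538 | 0.6893 | 0.7351 | 0.7644 |

**Lemma 6.** $\gamma_M>e_M$ for every $M\ge2$.

*Proof.* Let $x_n=x=M/N$ with $N$ large, and normalize $\sum_nw_nx=1$. One may assume that the weights are nondecreasing. Indeed, in any order the player can build a maximal admissible set, so by Lemma 2 sorting does not increase the value.

Consider the rule that, with $k$ units left, accepts a present item $n$ with probability:
$$h_n(k)=\frac{\Pr[\mathrm{Bin}(N-n,x)\le k-1]}{\Pr[\mathrm{Bin}(N-n+1,x)\le k]}.$$
Its accepted set has the law of the present set conditioned to have size at most $M$. So it earns $e_M+o(1)$. Let $k_n$ be its number of units left at item $n$. Telescoping (5) shows that the optimal value exceeds its earnings by at least:
$$\sum_n\sum_{k=1}^Mx\Pr[k_n=k]\min\{h_n(k),1-h_n(k)\}\,|w_n-D_{n+1}(k)|.\tag{17}$$
For $N/4\le n\le N/2$ and $k\in\{1,2\}$, the Poisson limit shows that $\Pr[k_n=k]$, $h_n(k)$ and $1-h_n(k)$ are bounded below by a positive constant that depends only on $M$.

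Let $g_n=D_n(1)-D_n(2)$. By (5), $g_n\ge(1-x)g_{n+1}+J_n(1)-J_{n+1}(1)$, so $g_n\ge(1-x)^NJ_n(1)$. Accepting the first present item gives $J_{n+1}(1)\ge(1-x)^N/2$ for $n\le N/2$. For these $n$, at least one $k\in\{1,2\}$ therefore has $|w_n-D_{n+1}(k)|\ge(1-x)^{2N}/4$. Hence (17) is bounded below by a positive constant that is independent of $w$ and of large $N$. ∎

## VII. Conclusions

The worst-case cost of limiting preemption in the file downloading model has been determined exactly. It is given by the multi-unit prophet constant for memoryless files and by the Erlang formula for general files. A fixed allowance of interruptions per file changes neither value.

The extremal systems use many users and widely separated time scales, so a given system may lose much less. The exact ratio for narrower families, such as the uniform and Poisson lengths simulated in [1], remains open. Theorem 2 shows that it is at least $e_M$.

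## References

[1] X. Wei and M. J. Neely, "Power aware wireless file downloading: A constrained restless bandit approach," *Proc. WiOpt*, 2014. arXiv:1401.3824.

[2] X. Wei and M. J. Neely, "Power aware wireless file downloading: A Lyapunov indexing approach to a constrained restless bandit problem," arXiv:1504.04074, 2015.

[3] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, 2010. arXiv:0711.3861.

[4] N. Alon, Y. Azar, and M. Berlin, "The price of bounded preemption," *Proc. SPAA*, 2018.

[5] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, 2014.

[6] J. Jiang, W. Ma, and J. Zhang, "Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack," *Proc. SODA*, 2022. arXiv:2107.02058.

[7] R. Levi and A. Radovanović, "Provably near-optimal LP-based policies for revenue management in systems with reusable resources," *Oper. Res.*, 2010.

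[8] M. R. Aminian, R. Niazadeh, and P. Nuti, "Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation," arXiv:2603.21532, 2026.

[9] J. W. Cohen, "The generalized Engset formulae," *Philips Telecommunication Review*, 1957.

[10] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[11] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," *Proc. NeurIPS*, 2023.

[12] S. L. Brumelle and J. I. McGill, "Airline seat allocation with multiple nested fare classes," *Oper. Res.*, 1993.

[13] P. D. Azar, R. Kleinberg, and S. M. Weinberg, "Prophet inequalities with limited information," *Proc. SODA*, 2014.

[14] E. J. Messerli, "Proof of a convexity property of the Erlang B formula," *Bell Syst. Tech. J.*, 1972.
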